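\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.4cm]{geometry}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{assumption}[definition]{Assumption}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\E}{\mathcal E}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\e}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\av}[2]{\langle #1\rangle_{#2}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{A Two-Sided Regional Criterion for Absolute Stability\\ under Convex Perturbation Bounds}
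\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\paragraph{Abstract}
This article encloses the entire robust domain of attraction of a Lur'e system between two sets from one explicit family of convex sets. The linear part is real, Hurwitz, and of order $n$, with any number of inputs and outputs. The perturbation may be time-varying and is only known to satisfy $\|a(t,\zeta)\|\le\varphi(\|\zeta\|)$, where $\varphi$ is any convex bound with $\varphi(0)=0$. The sets compare time averages along the nominal output with the sector that the small-gain condition admits on the respective time scale. The inner and the outer enclosure differ by a gain factor and a dilation. Both are polynomial in $n$ and independent of the system matrices and of $\varphi$. If $\varphi(r)/r^q$ is nondecreasing for some $q>2$, a dilation of order $n^{1/(q-1)}$ suffices, and this order is optimal for the criterion. A planar example shows that neither local sector estimates nor invariant ellipsoids admit a guarantee of this kind.

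\medskip\noindent\textbf{Keywords:} \emph{absolute stability, domain of attraction, circle criterion, robustness, Hankel operator}

\section{Introduction}

This article asks which initial states are guaranteed to be attracted to an equilibrium if only the linear part of a system and a bound on its nonlinearity are known. Scholl \cite{Scholl} identifies regional statements of this kind as the main benefit of treating absolute stability by Lyapunov-like functions. Her estimate is a sublevel set inside the region where a sector constraint holds, as in \cite{Khalil,HP}. In a specially constructed example, it is the exact domain of attraction. This raises the question of how much such an estimate can miss in general, and whether some explicit estimate is never far from the truth.

Many inner estimates are available. They rely, e.g., on generalized sectors \cite{Hu}, on dynamic multipliers \cite{SV}, or, for quadratic vector fields, on Lyapunov equations and local quadratic constraints \cite{Kramer,LG,Kalur}. In hydrodynamic stability, the radius of a safe ball has been related to resolvent norms and transient growth \cite{KLH,TTRD}. An exact but implicit description is given by a Hamilton--Jacobi equation of Zubov type \cite{CGW}. We are not aware of an earlier explicit estimate whose conservatism is bounded, in all directions of the state space, in terms of the system order alone. The corresponding global question was raised by Megretski \cite{Megretski} for the circle criterion. His dimension-free matrix formulation has a negative answer \cite{Rump}.

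The central step in the present article is to use one sector for each time scale. A solution may leave the sector of the circle criterion by a large amount, provided it does so briefly. Thm.~\ref{thm:main} shows that the resulting condition is sufficient and, up to factors polynomial in $n$, also necessary. It applies to every Hurwitz linear part and every convex norm bound. Necessity refers to the class of all time-varying perturbations that obey the bound.

Several ideas are borrowed. Smallness conditions on averages over all windows (Morrey norms) are familiar from semilinear parabolic equations \cite{KY}. Necessary conditions from test functions and convex conjugates go back to Baras and Pierre \cite{BP}, who treat positive kernels. Here the kernel is matrix-valued and oscillates, and two additional tools deal with that. The first, Lemma~\ref{lem:peak}, is a bound on the impulse response. Up to the constant, it contains the Kreiss matrix theorem in Spijker's form \cite{Spijker} and the continuous-time version of the comparison of peak and RMS gains \cite{BD}. Its proof uses dyadic pieces of a Hankel operator in the spirit of \cite{Peller}. The second, Lemma~\ref{lem:probe}, provides a real test signal that is pointwise dominated by its own adjoint response.

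Sec.~\ref{sec:problem} states the problem, and Sec.~\ref{sec:sector} defines the sectors and the sets. Sec.~\ref{sec:idea} explains the mechanism behind the main result, which follows in Sec.~\ref{sec:main}. Sec.~\ref{sec:power} treats power laws and sharpness. Sec.~\ref{sec:example} gives the example, and Sec.~\ref{sec:conclusion} concludes. The two tools are proven in the appendix.

\emph{Notation.} Throughout, $\|\cdot\|$ is the Euclidean norm or the induced operator norm, and $\|\cdot\|_F$ is the Frobenius norm. For operators, $\|\cdot\|_{S_1}$ and $\|\cdot\|_{S_2}$ are the nuclear and the Hilbert--Schmidt norm. A set $S\subseteq\R$ has Lebesgue measure $|S|$ and indicator function $1_S$. For a bounded interval $I$ of positive length, $\av UI=|I|^{-1}\int_IU$. Signals on $[0,\infty)$ are extended by zero, and $*$ denotes convolution. Constants $c,c_0,c_1,\dots$ are absolute. Constants $c_\varepsilon,c_q,c_{q,\varepsilon}$ depend only on their subscripts and may change between occurrences.

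\section{Problem description}\label{sec:problem}

Let $A\in\R^{n\times n}$, $B\in\R^{n\times m}$, $C\in\R^{p\times n}$, and consider
\begin{equation}\label{eq:sys}
\dot x(t)=Ax(t)-Ba(t,Cx(t)),\qquad x(0)=x_0.
\end{equation}
The transfer function and the impulse response are $G(s)=C(sI_n-A)^{-1}B$ and $g(t)=C\e^{At}B$.

\begin{assumption}\label{asm}
The matrix $A$ is Hurwitz, and $G\not\equiv0$. The bound $\varphi\colon[0,\infty)\to[0,\infty)$ is convex with $\varphi(0)=0$ and $\varphi\not\equiv0$.
\end{assumption}

This assumption is in force throughout. It implies that $\varphi$ is locally Lipschitz and that $\varphi(r)$ and $\varphi(r)/r$ are nondecreasing. Typical bounds are
\begin{itemize}[nosep]
\item $\varphi(r)=\gamma r$ for the sector $[-\gamma,\gamma]$,
\item $\varphi(r)=r^q$ with $q>1$ for the remainder of a linearization,
\item $\varphi(r)=\max\{r-1,0\}$ or $\varphi(r)=r-\tanh r$ for the deviation of a saturation from its tangent.
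\end{itemize}

\begin{definition}[Robust domain of attraction]
A perturbation $a$ is \emph{admissible} if it is measurable in $t$, locally Lipschitz in $\zeta$ uniformly in $t$, and satisfies $\|a(t,\zeta)\|\le\varphi(\|\zeta\|)$ everywhere. The set $\D$ consists of all $x_0$ for which, under every admissible perturbation, the solution of \eqref{eq:sys} exists on $[0,\infty)$ and tends to zero.
\end{definition}

Admissible perturbations can be concatenated in time. Hence $\D$ is positively invariant under each of them. With $\zeta=Cx$ and $u(t)=-a(t,\zeta(t))$, every solution satisfies
\begin{equation}\label{eq:volterra}
\zeta=f+g*u,\qquad f(t):=C\e^{At}x_0.
\end{equation}
We call $f$ the \emph{nominal output} of $x_0$.

\section{Sector description}\label{sec:sector}

\paragraph{One sector for each time scale}
For $T>0$, let
\begin{equation}\label{eq:H}
H(T):=\max_{\omega\in\R}\big\|G\big(\tfrac1T+\ii\omega\big)\big\|.
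\end{equation}
This function is positive. By the maximum principle, it is nondecreasing with supremum $\|G\|_{H_\infty}$. The small-gain condition admits the sector slope $1/H(T)$ if growth at the rate $1/T$ is tolerated. With an additional gain factor $\lambda>0$, we define
\begin{equation}\label{eq:y}
y_\lambda(T):=\sup\{y\ge0:\ \varphi(\lambda H(T)y)\le y\}\in[0,\infty].
\end{equation}
The set in \eqref{eq:y} is a closed interval that contains zero. Thus $y_\lambda(T)$ is the height at which the graph of $\varphi$ leaves the sector of slope $1/(\lambda H(T))$. It is nonincreasing in $\lambda$ and in $T$.

\paragraph{The sets}
We require that the perturbation bound, evaluated along the nominal output, stays below this height on average over each window of length $T$:
\begin{equation}\label{eq:E}
\E_\lambda:=\Big\{x_0\in\R^n:\ \frac1T\int_\tau^{\tau+T}\varphi\big(\|C\e^{At}x_0\|\big)\dd t\le y_\lambda(T)\ \text{ for all }\tau\ge0,\ T>0\Big\}.
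\end{equation}
Each $\E_\lambda$ is closed, convex, and symmetric, and it shrinks as $\lambda$ grows. Like the estimates in \cite{Scholl}, it can be unbounded, since it contains the unobservable subspace. If $\varphi'(0)=0$, it is a neighborhood of the origin.

\begin{remark}[Relation to the circle criterion]\label{rem:circle}
For $\varphi(r)=\gamma r$, we have $\E_1=\R^n$ if and only if $\gamma\|G\|_{H_\infty}\le1$. This is the nonstrict circle criterion for the sector $[-\gamma,\gamma]$.
\end{remark}

\section{The underlying idea}\label{sec:idea}

\paragraph{Sufficiency}
Let $k(t):=\sup_{s\ge t}\|g(s)\|$. This function is continuous, nonincreasing, and tends to zero. Let $\nu$ be the finite measure on $(0,\infty)$ with $k(t)=\nu((t,\infty))$. For every measurable $U\ge0$,
\begin{equation}\label{eq:layers}
(k*U)(t)=\int_0^\infty T\,\av U{[t-T,t]}\dd\nu(T).
\end{equation}
Thus the response to a perturbation is dominated by a mixture of its moving averages. Lemma~\ref{lem:peak} bounds the total weight of this mixture, relative to $H$, by a multiple of $n$, regardless of how many time scales are involved.

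\paragraph{Necessity}
A \emph{test signal} is a bounded integrable function $\psi\colon[0,\infty)\to\R^p$. Its \emph{adjoint response} is
\[
\chi(t):=\int_0^\infty g(s)^\top\psi(t+s)\dd s\in\R^m.
\]

\begin{lemma}[Test inequality]\label{lem:test}
If $x_0\in\D$, then every test signal satisfies
\begin{equation}\label{eq:test}
\int_0^\infty\psi^\top f\dd t\le\int_0^\infty\sup_{r\ge0}\big(\|\psi(t)\|\,r-\|\chi(t)\|\,\varphi(r)\big)\dd t.
\end{equation}
\end{lemma}
\begin{proof}
Take $a(t,\zeta)=-\varphi(\|\zeta\|)\chi(t)/\|\chi(t)\|$, with $a=0$ where $\chi(t)=0$. This perturbation is admissible, so $\zeta$ and $u$ are bounded. By \eqref{eq:volterra} and Fubini's theorem,
\[
\int_0^\infty\psi^\top f\dd t=\int_0^\infty\big(\psi^\top\zeta-\chi^\top u\big)\dd t=\int_0^\infty\big(\psi^\top\zeta-\|\chi\|\varphi(\|\zeta\|)\big)\dd t.
\]
The last integrand is at most the supremum in \eqref{eq:test}.
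\end{proof}

To bring $H(T)$ into \eqref{eq:test}, let $\sigma=1/T$ and let $\omega\ge0$ attain the maximum in \eqref{eq:H}. Splitting the leading singular vectors into real and imaginary parts shows that there are real unit vectors $v_1\in\R^p$, $v_2\in\R^m$ with
\begin{equation}\label{eq:channel}
\hat G(s):=v_1^\top G(s)v_2,\qquad M:=|\hat G(\sigma+\ii\omega)|\ge\tfrac12H(T).
\end{equation}
For $z\in\mathbb C$ and $\re s>0$,
\begin{equation}\label{eq:exp}
\psi(t)=\re(z\e^{-st})\,v_1\quad\Longrightarrow\quad v_2^\top\chi(t)=\re\big(z\hat G(s)\e^{-st}\big).
\end{equation}
The obstacle is that this real oscillation has zeros, near which the right-hand side of \eqref{eq:test} may diverge. If $\varphi(r)/r^q$ is nondecreasing for some $q>2$, averaging over $z$ removes the obstacle. For a general $\varphi$, we construct a signal $\psi$ that vanishes wherever $\chi$ does.

\section{Main result}\label{sec:main}

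\begin{theorem}[Two-sided regional criterion]\label{thm:main}
There is an absolute constant $c\ge1$ and, for each $\varepsilon>0$, a constant $c_\varepsilon\ge1$ such that the following holds for all $(A,B,C)$ and $\varphi$ that satisfy Assumption~\ref{asm}.
\begin{enumerate}[label=(\roman*)]
\item \emph{Inner enclosure:} $\ \tfrac12\,\E_{cn}\subseteq\D$.
\item \emph{Outer enclosure:} $\ \D\subseteq c_\varepsilon n^{3+\varepsilon}\,\E_{1/(c_\varepsilon n^{1+\varepsilon})}$.
\item \emph{Dimension-free outer enclosure:} if $\varphi(r)/r^q$ is nondecreasing for some $q>2$, then
\[
\D\subseteq10\,\tfrac{q-1}{q-2}\;\E_{1/4}.
\]
\end{enumerate}
\end{theorem}

The proof uses the lemmas of Appendix~\ref{sec:app}, and $c_0\ge1$ is the constant from Lemma~\ref{lem:peak}.

\begin{proof}[Proof of (i)]
Let $\lambda=2c_0n$, let $2x_0\in\E_\lambda$, and put $U_0:=\varphi(2\|f\|)$. Since $f$ decays exponentially, $U_0$ is bounded and integrable. We first construct an integrable function $U_\infty\ge0$ with
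\begin{equation}\label{eq:fix}
U_\infty=\varphi(\|f\|+k*U_\infty).
\end{equation}
If $U_0\equiv0$, then $U_\infty=0$ is a solution. So let $U_0\not\equiv0$.
\begin{enumerate}
\item Define $y(T):=\sup_{|I|\ge T}\av{U_0}I\in(0,\infty)$. This function is nonincreasing, while
\[
Ty(T)=\sup_I\ \min\{1,T/|I|\}\int_IU_0
\]
is nondecreasing and at most $\int_0^\infty U_0$. Since $y_\lambda$ is nonincreasing, \eqref{eq:E} gives $y\le y_\lambda$.

Let $r(T)>0$ be the unique solution of $\varphi(r)=y(T)$. Then $r$ is nonincreasing, and $r\ge\lambda Hy$ by \eqref{eq:y}. Put $\Phi(T):=Ty(T)/r(T)$. Then $\Phi$ is nondecreasing, $\Phi(T)/T=\varphi(r(T))/r(T)$ is nonincreasing, and $\lambda H(T)\Phi(T)\le T$. Lemma~\ref{lem:peak}, applied to $\lambda\Phi$, yields
\begin{equation}\label{eq:mass}
\int_0^\infty2\Phi\dd\nu\le1.
\end{equation}

\item Let $\mathcal U$ be the set of measurable $U\ge0$ that vanish for $t<0$ and satisfy $\av UI\le y(|I|)$ for all bounded intervals $I$. It contains $U_0$, and $\int U\le\int U_0$ for all $U\in\mathcal U$. For $U\in\mathcal U$, write $U_T(t):=\av U{[t-T,t]}\le y(T)$. By \eqref{eq:layers},
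\[
2k*U=\int_0^\infty r(T)\,\frac{U_T}{y(T)}\,2\Phi(T)\dd\nu(T).
\]
Convexity and $\varphi(0)=0$ give $\varphi\big(r(T)U_T/y(T)\big)\le U_T$. By \eqref{eq:mass} and Jensen's inequality,
\[
\varphi(\|f\|+k*U)\le\tfrac12U_0+\tfrac12\varphi(2k*U)\le\tfrac12U_0+\tfrac12\int_0^\infty U_T\,2\Phi(T)\dd\nu(T).
\]
Each $U_T$ is an average of delayed copies of $U$ and thus belongs to $\mathcal U$. Therefore the monotone map $U\mapsto\varphi(\|f\|+k*U)$ preserves $\mathcal U$. Its iterates, started at zero, increase to a solution $U_\infty\in\mathcal U$ of \eqref{eq:fix}.

\item The function $Y:=\|f\|+k*U_\infty$ is bounded. Take any admissible perturbation and a compact interval $[0,t_1]$ on which the solution exists. Let $L$ be a Lipschitz constant of $\varphi$ on the values taken there by $Y$ and $\|\zeta\|$. By \eqref{eq:volterra} and \eqref{eq:fix}, the function $w:=\max\{\|\zeta\|-Y,0\}$ satisfies $w(t)\le k(0)L\int_0^tw$. Gronwall's lemma gives $w=0$. Hence $\|u\|\le\varphi(Y)=U_\infty$ as long as the solution exists. Since $U_\infty$ is integrable and $A$ is Hurwitz, the solution exists for all times and tends to zero.\qedhere
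\end{enumerate}
\end{proof}

\begin{proof}[Proof of (ii)]
Let $x_0\in\D$, and take $\theta$ and $\varsigma$ from Lemma~\ref{lem:probe}. With $Z:=1+16c_0n/(\theta\varsigma)$, define
\begin{equation}\label{eq:rho}
\rho(t):=\frac{\|f(t)\|}Z,\qquad\gamma(t):=\frac{\varphi(\rho(t))}{\rho(t)},\qquad e_f(t):=\frac{f(t)}{\|f(t)\|},
\end{equation}
where $\gamma$ and $e_f$ are zero if $f(t)=0$. Both $\gamma$ and $H$ are bounded, so
\[
\Lambda:=\max\Big\{\frac8\theta,\ \sup_IH(|I|)\av\gamma I\Big\}
\]
is finite. Put $\delta:=1/(c_0n\Lambda)\le1$. Fix $T>0$, and abbreviate $h:=\theta H(T)/4$ and $y:=y_{\theta/4}(T)$. By \eqref{eq:y},
\begin{equation}\label{eq:exit}
h\varphi(r)\le r\quad\Longleftrightarrow\quad r\le hy.
\end{equation}
In items 1--3, we assume $y<\infty$.
\begin{enumerate}
\item Take $T_0,S,\psi_0$ from Lemma~\ref{lem:probe}. For $\tau\in\R$, consider on $[0,\infty)$ the test signals
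\[
\psi^\pm:=\psi_1\pm\psi_0(\cdot-\tau),\qquad\psi_1:=h\delta\gamma\,1_{S+\tau}\,e_f.
\]
By Lemma~\ref{lem:avg}, the adjoint response of $\psi_1$ has norm at most $h\delta c_0n\Lambda=h$. It vanishes for $t>\tau+\sup S$. Therefore the adjoint responses of $\psi^\pm$ satisfy
\begin{equation}\label{eq:chilow}
\|\chi^\pm(t)\|\ge h\big(\|\psi_0(t-\tau)\|+1_{S+\tau}(t)\big)\qquad\text{for all }t\ge0.
\end{equation}
Indeed, on $S+\tau$, Lemma~\ref{lem:probe}(b) gives $\|\chi^\pm\|\ge4h-h$. For $t>\tau+\sup S$, Lemma~\ref{lem:probe}(a) applies. At all other times, the right-hand side vanishes, either because $t<\tau$ or by Lemma~\ref{lem:probe}(c).

\item For all $r\ge0$, we have $r-h\varphi(r)\le hy$ by \eqref{eq:exit}. Since $\varphi(r)\ge\gamma r$ for $r\ge\rho$, we also have $\delta\gamma r-\varphi(r)\le\delta\varphi(\rho)$. With \eqref{eq:chilow}, this gives
\[
\|\psi^\pm\|\,r-\|\chi^\pm\|\,\varphi(r)\le hy\,\|\psi_0(\cdot-\tau)\|+h\delta\varphi(\rho)1_{S+\tau}.
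\]
Moreover, $\psi_1^\top f=h\delta Z\varphi(\rho)1_{S+\tau}$ and $\int\|\psi_0\|\le T_0$. The mean of the two inequalities \eqref{eq:test} for $\psi^+$ and $\psi^-$ thus yields
\[
\delta(Z-1)\int_{S+\tau}\varphi(\rho)\dd t\le yT_0.
\]

\item Let $|I|=T$. We integrate the last inequality over $\tau\in[\inf I-T,\sup I]$. Since $S\subseteq[0,T]$, we obtain $\delta(Z-1)|S|\int_I\varphi(\rho)\le2TyT_0$. With $|S|\ge\varsigma T_0$ and the definitions of $\delta$ and $Z$, this becomes
\begin{equation}\label{eq:avgbound}
\av{\varphi(\rho)}I\le\frac{\theta\Lambda}8\,y.
\end{equation}

\item It remains to show that $\Lambda=8/\theta$. By \eqref{eq:exit}, $\gamma\le1/h$ wherever $\rho\le hy$. If $0<y<\infty$, then $\gamma\le\varphi(\rho)/(hy)$ elsewhere, and \eqref{eq:avgbound} gives
\[
H(T)\av\gamma I\le\frac{H(T)}h\Big(1+\frac{\theta\Lambda}8\Big)=\frac4\theta+\frac\Lambda2.
\]
This bound also holds if $y=\infty$, since then $\gamma\le1/h$ everywhere. It holds if $y=0$, since then $\av\gamma I=0$ by \eqref{eq:avgbound}. As $T$ and $I$ are arbitrary, $\Lambda>8/\theta$ would imply $\Lambda\le4/\theta+\Lambda/2<\Lambda$.
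\end{enumerate}
Thus $\Lambda=8/\theta$, and \eqref{eq:avgbound} states that $x_0/Z\in\E_{\theta/4}$. The bounds \eqref{eq:theta} complete the proof.
\end{proof}

\begin{proof}[Proof of (iii)]
Let $x_0\in\D$, $d:=\frac52\frac{q-1}{q-2}$, and $Z:=4d$, and define $\rho,\gamma,e_f$ by \eqref{eq:rho}.
\begin{enumerate}
\item For $X>0$, put $Q(X):=\max\{1,X^{-1/(q-1)}\}$. For all $r_0>0$ and $r\ge0$,
\begin{equation}\label{eq:young}
\frac{\varphi(r_0)}{r_0}\,r-X\varphi(r)\le\varphi(r_0)\,Q(X).
\end{equation}
This is clear for $r\le r_0Q(X)$. For larger $r$, we have $X\varphi(r)\ge X\varphi(r_0)(r/r_0)^q\ge\varphi(r_0)r/r_0$.

\item Fix $T$, and put $h:=H(T)/4$ and $y:=y_{1/4}(T)$. Since $\varphi(r)/r$ runs from $0$ to $\infty$, we have $0<y<\infty$ and $\varphi(hy)=y$. With the notation of \eqref{eq:channel}, take
\[
\psi(t):=\re\big(z\e^{-(\sigma+\ii\omega)t}\big)v_1+h\e^{-\sigma t}\gamma(t)e_f(t),
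\]
where $z$ is uniformly distributed on the unit disc. By \eqref{eq:exp} and $M\ge2h$, we have $\|\chi(t)\|\ge2h\e^{-\sigma t}X_t$, where $X_t$ is distributed like $|\re z+\xi_t|$ for some deterministic $\xi_t\in\R$. The density of $\re z$ is at most $2/\pi$. Hence the expectation of $Q(X_t)$ is at most $1+\frac4\pi\frac{q-1}{q-2}\le d$.

\item Apply \eqref{eq:young} with $r_0=hy$ and, where $\rho(t)>0$, with $r_0=\rho(t)$. It follows that the supremum in \eqref{eq:test} is at most $h\e^{-\sigma t}\big(y+\varphi(\rho(t))\big)Q(X_t)$. Since $z$ has mean zero, taking expectations in \eqref{eq:test} gives
\[
Z\int_0^\infty\e^{-\sigma t}\varphi(\rho)\dd t\le d\,Ty+d\int_0^\infty\e^{-\sigma t}\varphi(\rho)\dd t.
\]
Consequently, $\av{\varphi(\rho)}{[0,T]}\le\e y/3\le y$. The same argument applies to $\e^{A\tau}x_0\in\D$ for every $\tau\ge0$, so $x_0/Z\in\E_{1/4}$.\qedhere
\end{enumerate}
\end{proof}

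\begin{remark}[Scope]
The constants are large and have not been optimized. For a given system, they can be bypassed on the sufficient side, because the proof of (i) shows that \eqref{eq:mass} alone implies $x_0\in\D$. We do not claim that the exponents in (ii) are optimal. If $\varphi'(0)>0$, part (i) is informative only for $cn\varphi'(0)\|G\|_{H_\infty}\le1$, so it does not replace the circle criterion near the critical slope.
\end{remark}

\section{Power-law results}\label{sec:power}

If $\varphi$ grows at least like a power $q>1$, the gain factor can be traded for a dilation. The single set $\E_1$ then describes the shape of $\D$.

\begin{corollary}[Enclosure by dilations]\label{cor:dil}
Suppose that, in addition to Assumption~\ref{asm}, $\varphi(r)/r^q$ is nondecreasing for some $q>1$. Then, for every $\varepsilon>0$,
\[
c_q^{-1}\,n^{-\frac1{q-1}}\,\E_1\ \subseteq\ \D\ \subseteq\ c_{q,\varepsilon}\,n^{3+\frac1{q-1}+\varepsilon}\,\E_1.
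\]
If $q>2$, then also $\D\subseteq c_q\,\E_1$.
\end{corollary}
\begin{proof}
Let $\lambda\ge\lambda'>0$ and $Z:=(\lambda/\lambda')^{1/(q-1)}$. We have $\varphi(r/Z)\le Z^{-q}\varphi(r)$. Hence $\varphi(\lambda'Hy)\le y$ implies $\varphi(\lambda HZ^{-q}y)=\varphi(\lambda'Hy/Z)\le Z^{-q}y$. Thus $y_\lambda\ge Z^{-q}y_{\lambda'}$, and $\E_{\lambda'}\subseteq Z\E_\lambda$. Now apply Thm.~\ref{thm:main}.
\end{proof}

For $\varphi(r)=r^q$, the set $\E_1$ is the sublevel set $\{V\le1\}$ of the seminorm
\begin{equation}\label{eq:V}
V(x):=\sup_{\tau\ge0,\ T>0}H(T)^{\frac1{q-1}}\Big(\frac1T\int_\tau^{\tau+T}\|C\e^{At}x\|^q\dd t\Big)^{1/q}.
\end{equation}
For $q=2$, the function $V^2$ is a supremum of quadratic forms given by finite-horizon observability Gramians.

\paragraph{Sharpness}
The factor $n^{-1/(q-1)}$ is attained by systems in which many time scales successively amplify the output.

\begin{proposition}[Optimal order]\label{prop:sharp}
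Let $\varphi(r)=r^q$ with $q>1$. For each $n\ge3$, there are a system with $m=p=1$ that satisfies Assumption~\ref{asm} and a state $x_0\notin\D$ with $V(x_0)\le c_qn^{-1/(q-1)}$.
\end{proposition}
\begin{proof}
Let $\ell=n-1$ and $\omega_j=R^{2j}$, where $R\to\infty$ while all other parameters are fixed. Consider
\[
\dot z_j=\omega_j(u-z_j)\quad(0\le j\le\ell),\qquad\zeta=\sum_{j=0}^\ell(-1)^jz_j,\qquad G(s)=\sum_{j=0}^\ell\frac{(-1)^j\omega_j}{s+\omega_j}.
\]
At $s=\ii\omega$, at most one index satisfies $\omega_j/R<|\omega|<\omega_jR$. The slower terms are $O(1/R)$, and the faster terms are $(-1)^j+O(1/R)$. Hence $\|G\|_{H_\infty}\le3$ for large $R$. The state $x_0=(\xi_0,0,\dots,0)^\top$ with $\xi_0>0$ therefore has $V(x_0)\le3^{1/(q-1)}\xi_0$.

Define the increasing sequences
\[
U_j:=\min\{(\xi_{j-1}/2)^q,\ \xi_{j-1}/8\},\qquad\xi_j:=\xi_{j-1}+U_j.
\]
In phase $j=1,\dots,\ell$, apply the input $u_j:=(-1)^jU_j$ for the duration $R/\omega_j$, and put $u_0:=0$. During phase $j$, the states $z_i$ with $i<j$ change by $o(1)$. By induction, they contribute $\xi_{j-1}+o(1)$ to $\zeta$. With $t$ counted from the start of the phase, the other states are
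\[
z_i=u_j+(u_{j-1}-u_j)\e^{-\omega_it}+o(1),\qquad i\ge j.
\]
Since $\e^{-\omega_it}$ is monotone in $i$, their alternating sum has modulus at most $3U_j+o(1)$. Thus $\zeta\ge\xi_{j-1}/2$ and $|u|\le\zeta^q$ for large $R$. The input is therefore generated by an admissible perturbation of the form $\Delta(t)|\zeta|^q$ with $|\Delta|\le1$.

Suppose that $x_0\in\D$ for arbitrarily large $R$. Then the state after phase $\ell$ is in $\D$ as well. Apply Lemma~\ref{lem:test} to this state with $\psi(t)=\omega_\ell\e^{-\omega_\ell t}$, for which $\chi=G(\omega_\ell)\psi$ and $|G(\omega_\ell)|\to\frac12$. In the limit, we get
\[
\xi_{\ell-1}+\tfrac12U_\ell\le\sup_{r\ge0}\big(r-\tfrac12r^q\big)\le2^{1/(q-1)}.
\]
On the other hand, the sequence $(\xi_j)$ passes from any level $\xi\le2^{1/(q-1)}$ to the level $2\xi$ within $(2^q+18)\xi^{1-q}$ steps. Summing over dyadic levels shows that it exceeds $2^{1/(q-1)}$ within $c_q\xi_0^{1-q}$ steps. Since $\ell-1\ge n/3$, we obtain a contradiction if $\xi_0$ is a sufficiently large multiple, depending only on $q$, of $n^{-1/(q-1)}$.
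\end{proof}

For $q>2$, both inclusions $c_q^{-1}n^{-1/(q-1)}\E_1\subseteq\D\subseteq c_q\E_1$ therefore have the optimal order in $n$. For the second one, this follows by adding decoupled stable states to a scalar system.

\section{Example}\label{sec:example}

The two standard types of regional estimates can miss $\D$ by an arbitrarily large factor, already for $n=2$.

\begin{example}
Let $\alpha>0$ and $\varphi(r)=r^3$, and consider
\[
\dot x_1=-\alpha x_1,\qquad\dot x_2=-x_2-a(t,x_1+x_2).
\]
Here $G(s)=1/(s+1)$ and $H(T)=T/(1+T)$. By \eqref{eq:V},
\[
V\big((1,0)^\top\big)^3\le\sup_{T>0}\ \min\{1,T\}\min\{1,1/(\alpha T)\}\le\min\{1,1/\alpha\}.
\]
By Cor.~\ref{cor:dil}, there is a number $\xi_*>0$, independent of $\alpha$, such that
\begin{equation}\label{eq:ex}
(\xi,0)^\top\in\D\qquad\text{whenever}\qquad|\xi|\le\xi_*\max\{1,\alpha^{1/3}\}.
\end{equation}

\emph{Local sectors fail as $\alpha\to\infty$.} Suppose a sector contains both points $(\zeta,\pm|\zeta|^3)$ for some $|\zeta|>1$. Then its interior contains the linear perturbation $a=-\zeta$, for which the origin is not attractive. Hence any estimate confined to the region where an absolutely stable sector covers the bound lies in $\{|x_1+x_2|\le1\}$. This includes the estimate from \cite{Scholl}, whichever Lyapunov-like function is used. Compared with \eqref{eq:ex}, it loses a factor of at least $\xi_*\alpha^{1/3}$.

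\emph{Ellipsoids fail as $\alpha\to0$.} Consider all filled ellipses in $\D$ that are positively invariant under every admissible perturbation. We claim that the supremum of $|x_1|$ over them tends to zero, although \eqref{eq:ex} remains valid.

Lemma~\ref{lem:test} with $\psi=\pm\e^{-t}$ and $\psi=\pm\e^{-2t}$ bounds the two functionals $\frac{x_1}{\sigma+\alpha}+\frac{x_2}{\sigma+1}$, $\sigma\in\{1,2\}$, on $\D$. Hence $\D$ is bounded uniformly for $\alpha\le\frac12$. If the claim were false, a sequence of such ellipses would converge to a possibly degenerate ellipse that is invariant for $\alpha=0$ and contains both the origin and a point with $x_1\ne0$. By symmetry, we may assume $x_1>0$ at that point. Then $x_1$ has a unique maximizer on the limit ellipse. Since $x_1$ is conserved for $\alpha=0$, this maximizer is stationary under both perturbations $a=\pm|\zeta|^3$. That forces $x_1+x_2=0$ and $x_2=0$, which contradicts $x_1>0$.
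\end{example}

\section{Conclusion}\label{sec:conclusion}

For a Hurwitz linear part and time-varying perturbations with a convex norm bound, the robust domain of attraction is governed by two ingredients: the nominal output and the shifted $H_\infty$-norms of the transfer function. Together with the bound, they determine it up to a gain factor and a dilation that are polynomial in the system order. For power laws with exponent $q>2$, the accuracy of the criterion has the exact order $n^{1/(q-1)}$. A single local sector or an invariant ellipsoid cannot achieve any accuracy that depends on $n$ alone. The best exponents in the outer enclosure for general convex bounds remain open.

\appendix
\section{Appendix}\label{sec:app}

\begin{lemma}[Weighted bound on the impulse response]\label{lem:peak}
There is an absolute constant $c_0\ge1$ with the following property. Let $\Phi\colon(0,\infty)\to(0,\infty)$ be nondecreasing, let $\Phi(T)/T$ be nonincreasing, and let $H(T)\Phi(T)\le T$ for all $T$. Then
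\[
\int_0^\infty\Phi\dd\nu\le c_0n.
\]
\end{lemma}

A constant $\Phi$ gives the Kreiss-type bound $\sup_t\|g(t)\|\le c_0n\sup_TH(T)/T$. A linear $\Phi$ gives $\int_0^\infty k\le c_0n\|G\|_{H_\infty}$.

\begin{proof}
For $j\in\mathbb Z$, put $t_j=2^j$, $P_j=[t_j,4t_j)$, $I_j=[3t_j,6t_j)$, and $g_j=\sup_{I_j}\|g\|$.
\begin{enumerate}
\item \emph{Hankel blocks.} Let $\mathcal H_j\colon L_2(P_j;\R^m)\to L_2(P_j;\R^p)$ be the operator with kernel $g(t+s)$. For $T=8t_j$, the Hankel operator with kernel $\e^{-(t+s)/T}g(t+s)$ has norm at most $H(T)$, and $\e^{t/T}\le\e^{1/2}$ on $P_j$. Hence $\|\mathcal H_j\|\le\e H(8t_j)$.

For $\tau\in I_j$, the set $\{t\in P_j:\tau-t\in P_j\}$ has measure at least $t_j$. The kernel has a finite singular value expansion with continuous singular functions. Evaluating it at $(t,\tau-t)$, integrating over this set, and using the Cauchy--Schwarz inequality gives the first of the bounds
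\begin{equation}\label{eq:blocks}
t_jg_j\le\|\mathcal H_j\|_{S_1},\qquad t_j\int_{I_j}\|g\|_F^2\dd t\le\|\mathcal H_j\|_{S_2}^2\le\e H(8t_j)\|\mathcal H_j\|_{S_1}.
\end{equation}
The second follows by integrating $\|g(t+s)\|_F^2$ over $P_j\times P_j$.

\item \emph{Selection of scales.} For $l\in\mathbb Z$, let $\mathcal J_l:=\{j:2^l\le\Phi(8t_j)<2^{l+1}\}$. For each nonempty $\mathcal J_l$, choose $j_l\in\mathcal J_l$ with $g_{j_l}\ge\frac12\sup_{j\in\mathcal J_l}g_j$. The union of the $I_j$ with $j\in\mathcal J_l$ is an interval on which $\Phi<2^{l+1}$. The decrease of $k$ across an interval is at most the supremum of $\|g\|$ on it. Therefore
\[
\int_0^\infty\Phi\dd\nu\le4\sum_l2^lg_{j_l}.
\]
It suffices to bound this sum over an arbitrary finite set of such indices $l$, which we now fix.

\item \emph{Weights.} Put $w_j:=\sum_l2^l4^{-|j-j_l|}$. Then $w_{j\pm1}\le4w_j$ and $w_{j_l}\ge2^l$. Moreover,
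\begin{equation}\label{eq:partial}
\sum_{i\le j}w_i\le5\,\Phi(8t_j)\le\frac{40\,t_j}{H(8t_j)}.
\end{equation}
Indeed, the indices with $j_l\le j$ have $2^l\le\Phi(8t_j)$ and contribute at most $\frac53\cdot2\,\Phi(8t_j)$. For each $d\ge1$, at most one index has $j_l=j+d$. It satisfies $2^l\le2^d\Phi(8t_j)$ and contributes at most $\frac432^{-d}\Phi(8t_j)$.

By \eqref{eq:blocks},
\[
\sum_l2^lg_{j_l}\le X:=\sum_j\frac{w_j}{t_j}\|\mathcal H_j\|_{S_1}.
\]

\item \emph{The rank bound.} Define the bounded function $\mu$ by $\mu=w_j/t_j$ on $[t_j,2t_j)$. Let $\mathcal M$ be the operator with kernel $\sqrt{\mu(t)}\,g(t+s)\sqrt{\mu(s)}$ on $(0,\infty)^2$. It factors through $\R^n$, so $\|\mathcal M\|_{S_1}\le\sqrt n\,\|\mathcal M\|_{S_2}<\infty$.

On $P_j$, we have $\mu\ge w_j/(8t_j)$. The intervals $P_j$ with even $j$ are disjoint, and so are those with odd $j$. The nuclear norms of disjoint diagonal blocks of $\mathcal M$ sum to at most $\|\mathcal M\|_{S_1}$. Hence
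\[
X\le16\,\|\mathcal M\|_{S_1}\le16\sqrt n\,\|\mathcal M\|_{S_2}.
\]
Conversely, $[t_j,4t_j]\subseteq I_{j-2}\cup I_{j-1}\cup I_j$. By \eqref{eq:partial}, \eqref{eq:blocks}, and the monotonicity of $H$,
\begin{align*}
\|\mathcal M\|_{S_2}^2&\le2\sum_j\frac{w_j}{t_j}\Big(\sum_{i\le j}w_i\Big)\int_{t_j}^{4t_j}\|g\|_F^2\dd t\\
&\le80\,\e\sum_jw_j\sum_{i=j-2}^j\frac{\|\mathcal H_i\|_{S_1}}{t_i}\le1680\,\e\,X.
\end{align*}
Together, these inequalities give $X\le16^2\cdot1680\,\e\,n$.\qedhere
\end{enumerate}
\end{proof}

\begin{lemma}[From averages to peaks]\label{lem:avg}
Let $U\ge0$ be measurable with $H(|I|)\av UI\le\Lambda$ for all bounded intervals $I$. Then
\[
\int_0^\infty k(s)U(t+s)\dd s\le c_0n\Lambda\qquad\text{for all }t.
\]
\end{lemma}
\begin{proof}
The function $\Phi(T):=\inf_{T'\ge T}T'/H(T')$ is positive and nondecreasing, and $H(T)\Phi(T)\le T$. The quotient $\Phi(T)/T=\inf_{r\ge1}r/H(rT)$ is nonincreasing. By hypothesis, $\int_t^{t+T}U\le\Lambda\Phi(T)$. Integrate with respect to $\nu$ and apply Lemma~\ref{lem:peak}.
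\end{proof}

\begin{lemma}[A test signal dominated by its adjoint response]\label{lem:probe}
Let $\varepsilon>0$. There are numbers $\theta,\varsigma\in(0,1]$, depending only on $n$ and $\varepsilon$, with
\begin{equation}\label{eq:theta}
1/\theta\le c_\varepsilon n^{1+\varepsilon},\qquad1/(\theta\varsigma)\le c_\varepsilon n^{2+\varepsilon},
\end{equation}
such that the following holds. For each $T>0$, there are $T_0\in(0,T]$, a closed set $S\subseteq[0,T_0]$ with $|S|\ge\varsigma T_0$, and a test signal $\psi_0$ with $\|\psi_0(t)\|\le\e^{-t/T_0}$ and adjoint response $\chi_0$, such that
\begin{enumerate}[label=(\alph*),nosep]
\item $\|\chi_0(t)\|\ge\theta H(T)\|\psi_0(t)\|$ for all $t\ge0$,
\item $\|\chi_0(t)\|\ge\theta H(T)$ for all $t\in S$,
\item $\psi_0=0$ on $[0,\sup S]\setminus S$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix once and for all a smooth $2\pi$-periodic function $b\colon\R\to\R$ that has mean one and vanishes on $[-\frac\pi2,\frac\pi2]$. Let $b_j$ be its Fourier coefficients, and let $\bar b:=\sum_j|b_j|\ge1$. The coefficients decay faster than any power. Hence there is an integer $1\le J\le c_\varepsilon n^{\varepsilon/7}$ with
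\begin{equation}\label{eq:tail}
\sum_{|j|>J}|b_j|\le\frac1{8N},\qquad N:=40nJ.
\end{equation}
With an absolute constant $c_1\ge1$ chosen below, put
\[
K:=JN+1\le41nJ^2,\quad\kappa:=\frac1{4\bar bN},\quad\eta:=\frac\kappa{\e\,c_1J^4},\quad\theta:=\frac\eta{12},\quad\varsigma:=\frac1{2K}.
\]
Then $1/\theta=O(nJ^5)$ and $1/\varsigma=O(nJ^2)$, which gives \eqref{eq:theta}. We use the notation of \eqref{eq:channel} and the closed half-disc
\[
D:=\{s\in\mathbb C:\ \re s\ge\sigma+\omega,\ |s-\sigma-\omega|\le2K\omega\}.
\]

\emph{Case 1: at some $s'\in D$, the value $\hat G(s')$ is real and $|\hat G(s')|\ge\eta M$.} This case includes $\omega=0$. Take
\[
T_0=1/\re s',\qquad\psi_0(t)=\re(\e^{-s't})\,v_1,\qquad S=[0,\varsigma T_0].
\]
By \eqref{eq:exp}, $\|\chi_0\|\ge\eta M\|\psi_0\|\ge6\theta H(T)\|\psi_0\|$. Since $|\im s'|\le2K\re s'$, we have $\|\psi_0\|\ge\cos(1)/\e>\frac16$ on $S$. Thus (a)--(c) hold.

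\emph{Case 2: there is no such point.} Then $\omega>0$. We show that $\hat G$ is small at most harmonics of $\omega$, and use these harmonics to cut gaps into the signal.
\begin{enumerate}
\item Let $F:=\hat G/(\eta M)$. On $D$, the function $1-F^2$ avoids $(-\infty,0]$. Its principal fourth root $W$ is therefore holomorphic near $D$, with
\[
\re W\ge|W|/\sqrt2,\qquad|F|^{1/2}\le1+|W|.
\]
At the real point $s_0=\sigma+\omega+K\omega$, we have $0<W(s_0)\le1$. On the middle half of the diameter of $D$, the harmonic measure of $D$ at $s_0$ has density at least $1/(c_2K\omega)$. The constant $c_2$ is absolute, since the configuration is fixed up to translation and scaling. As $\re W$ is positive and harmonic,
\[
\int_{-K\omega}^{K\omega}|F(\sigma+\omega+\ii\xi)|^{1/2}\dd\xi\le c_3K\omega,\qquad c_3:=2+\sqrt2\,c_2.
\]
Choose $c_1:=(41c_3)^2$. By Markov's inequality, $|\hat G(\sigma+\omega+\ii\xi)|\le\kappa M/\e$ for all $\xi\in[-K\omega,K\omega]$ outside a set of measure at most $n\omega$.

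\item The function $\xi\mapsto\log|\hat G(\sigma+\ii\xi)/\hat G(\sigma+\omega+\ii\xi)|$ is a sum of at most $2n$ terms, one for each zero and pole. After a translation of $\xi$, each term has the form
\[
\pm\frac12\log\frac{\xi^2+d^2}{\xi^2+(d+\omega)^2},\qquad d\in\R.
\]
Its $L_1(\R)$-norm is $\pi\big||d|-|d+\omega|\big|\le\pi\omega$. So the sum exceeds $1$ on a set of measure at most $2\pi n\omega$. With item 1, the set
\[
\mathcal B:=\{\xi\in[-K\omega,K\omega]:\ |\hat G(\sigma+\ii\xi)|>\kappa M\}
\]
has measure at most $(1+2\pi)n\omega$. Within $[-K\omega,K\omega]$, it is the positivity set of a polynomial of even degree at most $2n$ with negative leading coefficient. It thus consists of at most $n$ intervals, and it contains at most $(2+2\pi)n<9n$ integer multiples of $\omega$.

\item There are $20nJ$ even integers $L\in[2,N]$. For each $j$ with $0<|j|\le J$, fewer than $9n$ of them satisfy $(1+jL)\omega\in\mathcal B$. Since $|1+jL|\le K$, we can choose an even $L\in[2,N]$ such that
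\begin{equation}\label{eq:good}
\big|\hat G\big(\sigma+\ii(1+jL)\omega\big)\big|\le\kappa M\qquad\text{for }0<|j|\le J.
\end{equation}

\item Choose $z$ with $|z|=1$ and $z\hat G(\sigma+\ii\omega)=M$, and take
\[
\psi_0(t):=\bar b^{-1}\,b\big(L(\omega t-\tfrac\pi2)\big)\,\re\big(z\e^{-(\sigma+\ii\omega)t}\big)\,v_1.
\]
Then $\|\psi_0(t)\|\le\e^{-\sigma t}$. Expand $b$ and apply \eqref{eq:exp} term by term. By \eqref{eq:good}, \eqref{eq:tail}, and the bound $|\hat G|\le2M$ on the line $\re s=\sigma$,
\[
\big|\bar b\,\e^{\sigma t}v_2^\top\chi_0(t)-M\cos\omega t\big|\le\bar b\kappa M+\frac{2M}{8N}=\frac M{2N}.
\]
Consequently,
\[
\|\chi_0(t)\|\ge2\kappa M\e^{-\sigma t}\ge\kappa H(T)\e^{-\sigma t}\qquad\text{whenever }|\cos\omega t|\ge1/N.
\]
Since $L$ is even, $\psi_0(t)$ vanishes whenever $\omega t$ is within $\pi/(2L)$ of a zero of the cosine. Thus $\psi_0(t)\ne0$ implies $|\cos\omega t|\ge\sin(\pi/(2L))\ge1/N$.

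Take $T_0=T$ and $S=\{t\in[0,T]:|\cos\omega t|\ge1/N\}$. Then (a)--(c) hold because $\theta\le\kappa/\e$. Finally, $|\cos\omega t|\ge\frac12$ on at least half of $[0,T]$, so $|S|\ge T/2\ge\varsigma T_0$.\qedhere
\end{enumerate}
\end{proof}

\end{document}
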